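# Nearly Tight Two-Way Communication Bounds for Moderate Speedups in High-Dimensional Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressed descent ascent methods reduce the traffic between workers and a server. We ask how few bits any method can use while running $S$ times faster than one worker. We consider smooth nonconvex-strongly-concave problems in which all $K$ workers sample the same unbiased gradient oracle, with primal variance $\sigma_x^2$ and dual variance $\sigma_y^2$. Let $\kappa\ge4$ be the condition number, $d$ the primal dimension, and $S_*=\kappa\sigma_y^2/\sigma_x^2$. Let $T=L\Delta/\epsilon^2$, where $L$ is the smoothness, $\Delta$ the initial gap and $\epsilon$ the target gradient norm. For $S$ between a polylogarithmic threshold and $\min\{K,S_*\}$, we show that the optimal total costs are

$$\tilde\Theta(S\,dT/S_*)\ \text{uplink bits}\qquad\text{and}\qquad\tilde\Theta(S^2dT/S_*)\ \text{downlink bits}.$$

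This holds when $\epsilon$ is small, the dual dimension exceeds $S_*$ by a polylogarithmic factor, and $d$ is sufficiently large. Each lower bound covers all randomized interactive protocols, even if the other direction is unlimited. One protocol, with shared randomness and unrestricted local computation, attains both. In this range the workers do not need to average their primal gradients. The dimension-dependent cost comes from having to agree on a primal point.

## 1 Introduction

Robust learning and AUC maximization lead to stochastic problems of the form

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^{d'}}f(x,y),\tag{1}$$

where $f$ is nonconvex in $x$ and strongly concave in $y$. Drawing samples on many workers shortens the running time, at the price of communication.

[Zhang *et al.*, 2023] proposed two momentum methods for Eq. (1) that compress the messages in both directions. For $\alpha$-contractive compressors satisfying an additional averaging condition, their better bound is $O(\alpha^{-4}K^{-1}\epsilon^{-4})$ iterations, with the dependence on $\kappa$ suppressed. That bound describes particular algorithms, and it leaves two questions. *1) How many bits does a given speedup require in each direction, if the algorithm and the encoding are arbitrary? 2) How does the minimax structure affect the answer?*

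The two noise levels enter the problem differently. For each of the $T$ units of progress, about $\sigma_x^2/\epsilon^2$ samples control the primal noise, whereas the dual noise takes about $\kappa\sigma_y^2/\epsilon^2$. Their ratio is $S_*$. For speedups $S\le S_*$, which we call *moderate*, each worker has enough primal samples of its own, and only the dual samples have to be pooled. If $\sigma_x=\sigma_y$, these are the speedups up to $\kappa$.

One might therefore expect a cost independent of $d$. We show that this is impossible. Dual samples can be pooled only if they are taken at nearby primal points, and a nonconvex landscape can magnify small differences between workers. Our contributions, for workers with identical data, are as follows.

- **A protocol.** For $S\le\min\{K,S_*\}$ and small $\epsilon$, one message of $\tilde O(1+dS/S_*)$ bits per unit of progress keeps $S$ workers in agreement. All other traffic is independent of $d$ (Theorem 1).
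- **Lower bounds for all protocols.** For $\kappa\ge4$, small $\epsilon$ and large enough dimensions, every moderate speedup above a polylogarithmic threshold needs $\tilde\Omega(SdT/S_*)$ uplink bits and $\tilde\Omega(S^2dT/S_*)$ downlink bits (Theorem 2). No form of compressor and no span condition is assumed.
- **The resulting trade-off.** When $d$ is large relative to $d'$, the bounds match (Corollary 1). For $\sigma_x=\sigma_y$ they are $SdT/\kappa$ and $S^2dT/\kappa$. A given moderate speedup thus takes fewer bits as the condition number grows, and the downlink costs $S$ times more than the uplink.

## 2 Related Works

### 2.1 Stochastic Minimax Optimization Algorithms

[Lin *et al.*, 2020] analyzed stochastic descent ascent for Eq. (1). The proximal method SAPD+ [Zhang *et al.*, 2022] has sample complexity linear in $\kappa$, and matching lower bounds appear in [Zhang *et al.*, 2026; Zhou, 2026]. Our outer loop is the usual inexact proximal point method, as in SAPD+. [Sharma *et al.*, 2022] reduce communication through local steps and periodic averaging of both variables.

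### 2.2 Communication-Efficient Distributed Optimization Algorithms

[Beznosikov *et al.*, 2022] give compressed methods for variational inequalities. For nonconvex minimization, [Huang *et al.*, 2022] prove lower bounds in which an adversary chooses the compressor.

The closest work is [Tyurin, 2025]. It shows that, for minimization with identical data, a substantial speedup forces the server to send $\tilde\Omega(dT)$ coordinates on a link. That theorem concerns zero-respecting algorithms with random sparsification. Ours concerns arbitrary protocols for minimax problems, where the cost per active link turns out to be a fraction $S/S_*$ of $dT$. Bit lower bounds for distributed estimation [Braverman *et al.*, 2016] measure the cost of pooling information, which does not account for the primal traffic here.

Several tools come from elsewhere:

- Our encoder is a form of correlated sampling [Braverman and Rao, 2011]. Closeness between workers is also used for quantization in [Davies *et al.*, 2021].
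- Our agreement lemma is related to bounds for common randomness [Bogdanov and Mossel, 2011] and to the isoperimetric view of replicability [Hopkins *et al.*, 2024].
- Hidden chains and Bernoulli masking come from [Carmon *et al.*, 2020; Arjevani *et al.*, 2023].
- We use random Fourier features [Rahimi and Recht, 2007], the regularization of [Lasry and Lions, 1986], and the fixed-point lower bound of [Babichenko, 2016], which builds on [Hirsch *et al.*, 1989].

## 3 Methodology

### 3.1 Problem Setup

Let $\Phi(x)=\max_yf(x,y)$, with maximizer $y^*(x)$. Norms are Euclidean unless marked otherwise.

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz, and $f(x,\cdot)$ is $\mu$-strongly concave. We write $\kappa=L/\mu$.*

**Assumption 2.** *All workers use the same oracle. A call at $(x,y)$ uses fresh randomness and returns unbiased estimates of $\nabla_xf(x,y)$ and $\nabla_yf(x,y)$. Their mean squared errors are at most $\sigma_x^2>0$ and $\sigma_y^2>0$.*

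**Assumption 3.** *$\Phi(0)-\inf\Phi\le\Delta$ and $\mu\|y^*(0)\|^2\le\Delta$.*

No regularity of individual samples is assumed. Under Assumption 1, $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa L$-Lipschitz [Lin *et al.*, 2020].

**Definition 1.** A *protocol* runs for $N$ rounds. In each round, every worker makes one oracle call. Before and after each round, the workers may exchange any finite sequence of nonempty binary messages with a server, which has no oracle.

The *inbox* of a party is the ordered list of messages it has received, with their senders and round numbers. All parties share a random string independent of the instance. Given this string:

- a worker's next query is a measurable function of its inbox and its own earlier oracle answers;
- the messages sent by the server before round $t$ are a function of $t$ and its inbox at that time.

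Worker 1 finally outputs $\hat x$, and the protocol *succeeds* if $\|\nabla\Phi(\hat x)\|\le\epsilon$. We write $B_\uparrow$ and $B_\downarrow$ for the worst-case total numbers of bits sent to and from the server. A message is counted once for each recipient.

Throughout,

$$T=\frac{L\Delta}{\epsilon^2},\qquad N_*=\frac{T\kappa\sigma_y^2}{\epsilon^2},\qquad S_*=\frac{\kappa\sigma_y^2}{\sigma_x^2},\qquad\rho=\min\Big\{1,\frac S{S_*}\Big\}.\tag{2}$$

A speedup of $S$ means $N_*/S$ rounds. Tildes hide fixed powers of $\log(2+dd'K\kappa N_*)$.

### 3.2 Descent Ascent with Local Primal Variables

The protocol uses $S$ workers. Set

$$C_1=10^5,\qquad n=\frac{C_1\kappa\sigma_y^2}{S\epsilon^2},\qquad r=\frac{\epsilon}{L\sqrt{C_1}},\qquad I=\lceil C_1T\rceil,$$

and let $\lambda=\lceil C\log(2\kappa d'N_*)\rceil$ for a large absolute constant $C$.

Algorithm 1 solves the proximal problem with objective $f(x,y)+L\|x-\bar x\|^2$. It sends no primal information.

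> **Algorithm 1** Inner$(\bar x,n)$
>
> Set $x_0^{(k)}=\bar x$, $y_0=0$, $\eta=1/(9\kappa^2)$, $M=\lceil\lambda/\eta\rceil$ and $b=\lceil\eta n\rceil$. For $t=0,\dots,M-1$:
>
> 1. Worker $k$ averages $b$ oracle answers at $(x_t^{(k)},y_t)$ to obtain $(g^{(k)},h^{(k)})$.
> 2. It sets $x_{t+1}^{(k)}=x_t^{(k)}-\frac\eta L\big(g^{(k)}+2L(x_t^{(k)}-\bar x)\big)$.
> 3. It rounds $h^{(k)}$, independently and without bias, to the grid of spacing $\sigma_y/\sqrt{bd'}$. It uploads the integer coordinates, clipped to $[-2^\lambda,2^\lambda]$.
> 4. The server returns their sum. With $\bar h$ the average of the rounded vectors, every worker sets $y_{t+1}=y_t+\frac\eta\mu\bar h$.

Algorithm 2 restores agreement between proximal steps. It encodes a point at precision $r$, although the workers differ by only $O(\sqrt\rho\,r)$. This gap allows a message of about $\rho d$ bits.

> **Algorithm 2** Proximal descent with agreement
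>
> Set $\bar x_0=0$ and draw a shared uniform index $i_*\in\{0,\dots,I-1\}$. For $i=0,\dots,i_*-1$:
>
> 1. Run Inner$(\bar x_i,n)$ and store $(y_t)$.
> 2. Each worker repeats its primal recursion $\lambda$ times, using fresh samples and the stored $(y_t)$.
> 3. Worker $k$ selects the endpoint $a_k$ that is the center of the smallest ball containing more than half of its $\lambda$ endpoints.
> 4. Worker 1 encodes $a_1$ by Lemma 2, with $\delta=12\sqrt\rho\,r$. The server forwards the message, and the workers decode $\bar x_{i+1}$.
>
> Finally run Inner$(\bar x_{i_*},\kappa^2n)$ and output $x_M^{(1)}$.

## 4 Theoretical Analysis

**Theorem 1.** *Given Assumptions 1–3, let $S$ be an integer with $1\le S\le\min\{K,S_*\}$, and let $\epsilon\le\min\{\sigma_x,\sqrt{L\Delta}\}/\kappa$. Algorithm 2 succeeds with probability at least $0.9$ in $\tilde O(N_*/S)$ rounds, with*

$$B_\uparrow=\tilde O\big(\rho dT+\kappa^2Sd'T\big),\qquad B_\downarrow=\tilde O\big(S\rho dT+\kappa^2Sd'T\big).\tag{3}$$

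**Theorem 2.** *There is an absolute constant $C$ with the following property. Put $\Lambda=(C\log(2dd'KN))^C$ and $S=N_*/N$. Suppose that*

$$\kappa\ge4,\qquad T\ge\Lambda,\qquad S\ge\Lambda,\qquad d\ge\Lambda(T+S_*),\qquad d'\ge\Lambda(1+S_*).$$

*If an $N$-round protocol succeeds with probability at least $1/2$ on every instance satisfying Assumptions 1–3, then $K\ge S/\Lambda$ and*

$$B_\uparrow\ge\frac{\rho dT}{\Lambda},\qquad B_\downarrow\ge\frac{S\rho dT}{\Lambda}.\tag{4}$$

**Corollary 1.** *Assume the conditions of Theorem 1 and $\kappa\ge4$. Suppose that $S$, $T$, $d/T$ and $d'/S_*$ exceed a sufficiently large polylogarithmic factor, and that $d\ge\kappa^2S_*d'$. Then Algorithm 2 has*

$$B_\uparrow=\tilde O\Big(\frac{S\,dL\Delta\,\sigma_x^2}{\kappa\sigma_y^2\epsilon^2}\Big),\qquad B_\downarrow=\tilde O\Big(\frac{S^2dL\Delta\,\sigma_x^2}{\kappa\sigma_y^2\epsilon^2}\Big).$$

*No protocol that is as fast, and succeeds with probability $1/2$ on every instance, improves either bound by more than a polylogarithmic factor.*

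Indeed, the last condition on $d$ absorbs the dual terms of Eq. (3), and Theorem 2 applies with a speedup of $\tilde\Omega(S)$.

**Remark 1.** *Neither inequality in Eq. (4) restricts the opposite direction. Both also hold for any larger class that allows heterogeneous workers. If a broadcast is counted only once, the same proofs give $\tilde\Theta(\rho dT)$ for the downlink in the setting of Corollary 1.*

**Remark 2.** *When $S_*\ge1$, Theorem 1 with $S=1$ and the inequality $K\ge S/\Lambda$ show that, under their conditions, $N_*$ is the optimal single-worker time up to logarithms. This justifies calling $S$ the speedup.*

The lower bound uses a chain of about $T$ *locks*. To open a lock, the workers must choose a point near a hidden vector $\theta$ and learn a dual secret attached to that point. Dual noise forces about $S$ workers to sample the same secret. In the moderate range each worker can locate $\theta$ accurately by itself. However, the objective stores the chosen point at many scales, so inverse-polynomially close choices already have independent secrets. Making the same choice then costs about $\rho d$ bits for all but one of the participating workers.

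Complete proofs are in Appendices A and B.

## 5 Conclusion

We determined, up to logarithms, the uplink and downlink costs of moderate speedups for high-dimensional nonconvex-strongly-concave problems with identical data. Three limitations remain. For $S>S_*$ we prove only a lower bound. For small dual dimension, including the scalar dual of AUC maximization, we prove only the upper bound. Finally, our encoder is not computationally efficient.

## Appendix A: Proof of Theorem 1

Fix $\bar x$. The function $F(x,y)=f(x,y)+L\|x-\bar x\|^2$ is $3L$-smooth and $L$-strongly convex in $x$. Let $(x^*,y^*)$ be its saddle point. For $z=(x^{(1)},\dots,x^{(S)},y)$, put

$$\|z\|_*^2=\frac LS\sum_k\|x^{(k)}\|^2+\mu\|y\|^2,\qquad z^*=(x^*,\dots,x^*,y^*),\qquad\mathcal E=\|z_0-z^*\|_*^2.$$

Let $x^\circ$ be the endpoint of the primal recursion run with exact gradients and the realized sequence $(y_t)$. We ignore clipping until the end of this appendix.

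**Lemma 1.** *In Inner$(\bar x,n)$, for any $n>0$ and $S\le S_*$,*

$$\mathbb E\|z_t-z^*\|_*^2\le e^{-\eta t}\mathcal E+\frac{3\kappa\sigma_y^2}{SLn},\qquad\mathbb E\|x_M^{(k)}-x^\circ\|^2\le\frac{\sigma_x^2}{L^2n}.$$

*The second bound also holds for each repetition in Algorithm 2, conditionally on $(y_t)$.*

*Proof.* Let $G(z)$ have primal blocks $\nabla_xF(x^{(k)},y)/L$ and dual block $-\sum_k\nabla_yF(x^{(k)},y)/(\mu S)$. Then $G(z^*)=0$, and $G$ is 1-strongly monotone in the inner product of $\|\cdot\|_*$. Moreover,

$$\|G(z)-G(\tilde z)\|_*^2\le\frac{9L^2}{\mu S}\sum_k\big(\|x^{(k)}-\tilde x^{(k)}\|^2+\|y-\tilde y\|^2\big)\le9\kappa^2\|z-\tilde z\|_*^2.$$

An iteration subtracts $\eta$ times an unbiased estimate of $G(z_t)$. Since $\sigma_x^2\le\kappa\sigma_y^2/S$, its variance is at most

$$\frac{\sigma_x^2}{Lb}+\frac{2\sigma_y^2}{\mu Sb}\le\frac{3\kappa\sigma_y^2}{SLb}.$$

The noiseless step multiplies the squared distance to $z^*$ by at most $1-2\eta+9\kappa^2\eta^2=1-\eta$. Summing the geometric series and using $\eta/b\le1/n$ gives the first bound.

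For any $y_t$, the exact primal step multiplies squared distances by at most $1-2\eta+9\eta^2\le1-\eta$. The noise adds at most $\eta^2\sigma_x^2/(L^2b)$ in expectation. This gives the second bound. ∎

**Lemma 2.** *Suppose worker $k$ holds $a_k\in\mathbb R^d$, with $\|a_k-a_1\|\le\delta$. Using shared randomness, worker 1 can send $O(d\delta^2/r^2+\lambda)$ bits so that, except with probability $3Se^{-\lambda}$, all workers obtain the same point within distance $r$ of $a_1$.*

*Proof.* Share a Poisson process in $\mathbb R^d$ with an average of $\lambda$ points per ball of radius $r$. Give its points independent uniform binary tags. Worker 1 chooses a uniformly random process point $X\in B(a_1,r)$ and sends its tag. Such a point exists except with probability $e^{-\lambda}$, and it is uniform in the ball.

By the spherical cap bound, $\langle X-a_1,a_1-a_k\rangle\le r\delta\sqrt{2\lambda/d}$ except with probability $e^{-\lambda}$. In that case

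$$\|X-a_k\|^2\le R^2:=r^2+2\delta^2+2\lambda r^2/d.$$

Worker $k$ searches $B(a_k,R)$ for the tag. The expected number of process points there is $\lambda(R/r)^d\le\lambda\exp(d\delta^2/r^2+\lambda)$. Tags of the stated length make the probability of a false match at most $e^{-\lambda}$. ∎

**Agreement.** With our parameters, $\sigma_x^2/(L^2n)=\rho r^2$. Each repeated endpoint lies within $2\sqrt\rho\,r$ of $x^\circ$ with conditional probability at least $3/4$. Except with probability $e^{-\lambda/8}$, more than half do, and then $\|a_k-x^\circ\|\le6\sqrt\rho\,r$. Hence Lemma 2 applies with a message of $O(\rho d+\lambda)$ bits.

The probability of any selection or decoding failure in $I$ steps is at most $0.01$. For the analysis, replace $\bar x_{i+1}$ by $x^\circ$ whenever such a failure occurs, and continue for all $I$ steps. Then $\|\bar x_{i+1}-x^\circ\|\le7r$ always holds.

**Descent.** Let $x_i^*$ and $\mathcal E_i$ refer to step $i$. We prove by induction that

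$$e^{-\lambda}\mathbb E\mathcal E_i\le Lr^2/\kappa^2,\qquad\mathbb E\|\bar x_{i+1}-x_i^*\|^2\le120r^2.\tag{5}$$

The envelope $\Psi(\bar x)=\min_x\{\Phi(x)+L\|x-\bar x\|^2\}$ satisfies

$$\Psi(\bar x_{j+1})\le\Psi(\bar x_j)-L\|x_j^*-\bar x_j\|^2+L\|\bar x_{j+1}-x_j^*\|^2.$$

Assume Eq. (5) for $j<i$. Use $\Psi(0)\le\Phi(0)$, $\Phi(x_i^*)\ge\inf\Phi$ and $ILr^2\le2\Delta$ to obtain

$$\sum_{j\le i}L\,\mathbb E\|x_j^*-\bar x_j\|^2\le241\Delta.\tag{6}$$

Writing $x_i^*$ as a sum of at most $2I$ increments gives $L\mathbb E\|x_i^*\|^2=O(I\Delta)$. Assumption 3 and the Lipschitz bound on $y^*$ then give $\mathbb E\mathcal E_i=O(\kappa I\Delta)$. The first part of Eq. (5) follows from the choice of $\lambda$. Lemma 1 now gives $\mathbb E\|x^\circ-x_i^*\|^2\le10r^2$, which proves the second part.

Since $\nabla\Phi(x_i^*)=2L(\bar x_i-x_i^*)$, Eq. (6) yields $\mathbb E\|\nabla\Phi(x_{i_*}^*)\|^2\le964\epsilon^2/C_1$. By Lemma 1 and symmetry between workers, the final call gives $\mathbb E\|\hat x-x_{i_*}^*\|^2\le4r^2/\kappa^2$. Therefore

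$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le2(964+16)\epsilon^2/C_1<0.02\epsilon^2.$$

**Resources.** The condition on $\epsilon$ implies $n\ge\kappa^2$, $T\ge\kappa^2$ and $\epsilon\le\sigma_y$. The number of rounds is thus

$$\tilde O\big(T(n+\kappa^2)+\kappa^2n\big)=\tilde O(N_*/S).$$

By Lemma 1, every uploaded integer has second moment polynomial in $\kappa,d',N_*$, and there are polynomially many of them. So clipping occurs with probability at most $0.01$. Together with Markov's inequality, this proves the success bound.

There are $\tilde O(\kappa^2T)$ dual exchanges, each of $\tilde O(Sd')$ bits. There are at most $I$ primal messages, each uploaded once and forwarded to fewer than $S$ workers. This proves Eq. (3). ∎

## Appendix B: Proof of Theorem 2

Notation from Section 3.2 and Appendix A is not carried over. Let $q=\lceil C_0\log(2dd'KN)\rceil$, with $C_0$ a large absolute constant. The letter $C$ denotes absolute constants that may change between occurrences.

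Call a $C^1$ map *tame* if its values, its derivative and the Lipschitz constant of its derivative are all bounded by $q^C$. Put

$$m=\lfloor d/q^3\rfloor,\qquad m'=\lfloor d'/q^2\rfloor.$$

The hypotheses let us assume that both exceed any fixed power of $q$.

### B.1 Three tools

**Lemma 3** [Lasry and Lions, 1986]. *For a bounded $\ell$-Lipschitz function $h$ and $t=1/(120\ell)$, let*

$$\tilde h(x)=\sup_{x'}\inf_{x''}\Big\{h(x'')+\frac{\|x''-x'\|^2}{4t}-\frac{\|x'-x\|^2}{2t}\Big\}.$$

*Then $\tilde h$ is $\ell$-Lipschitz and has a $(1/t)$-Lipschitz gradient.*

This operation fixes constants and commutes with translations and with adding constants. The infimum is attained within $4\ell t$ of $x'$, and the supremum within $2\ell t$ of $x$. Hence it is *locally monotone*: if two such functions satisfy $h_1\le h_2$ on $B(x,1/20)$, then $\tilde h_1(x)\le\tilde h_2(x)$.

**Lemma 4.** *For $k\ge2$ and $0<h\le1$, there are smooth functions $\omega_\alpha$ on $\mathbb R^k$ with $\sum_\alpha\omega_\alpha^2=1$. Each is supported inside a cube of side $h$ from one of $k+1$ grids. At most $k+1$ supports contain any point, and the first two derivatives are bounded by $(k/h)^C$.*

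*Proof.* Shift the grid $h\mathbb Z^k$ by $ih\mathbf1/(k+1)$ for $i=0,\dots,k$. In each cube take a product cutoff that equals 1 at distance at least $h/(2k+2)$ from the boundary. Each coordinate of a point is closer than this to a grid boundary for at most one shift. So some cutoff equals 1 at every point. Divide the cutoffs by the square root of the sum of their squares. ∎

We use the following theorem of [Babichenko, 2016]. There are constants $\lambda_0,\varepsilon_0,c_0>0$ such that, for large $q$, the following task needs at least $2^{c_0q}$ evaluations for randomized algorithms with success probability $2/3$. Given a map $\mathsf B:[0,1]^q\to[0,1]^q$ that is $\lambda_0$-Lipschitz in $\ell_\infty$, find $t$ with $\|\mathsf B(t)-t\|_\infty\le\varepsilon_0$.

**Lemma 5.** *There is a random smooth map $F:\mathbb R^q\to\mathbb R^q$, with first two derivatives bounded by $q^C$, such that:*

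1. *$F_l(t)\le-1$ implies $t_l\ge0$, and $F_l(t)\ge1$ implies $t_l\le1$.*
2. *An algorithm evaluating $F$ and $DF$ at no more than $2^{c_0q/2}$ points hits $\{\|F\|_\infty<2\}$ with probability at most $0.01$.*

*Proof.* Apply Lemma 4 with $k=q$ and $h=\varepsilon_0/(4\lambda_0+4)$. Let $c_\alpha$ be the projection onto $[0,1]^q$ of the center of cube $\alpha$. These points form a finite set. Round $\mathsf B$ on this set to a finite grid in $[0,1]^q$, with $\ell_\infty$ error at most $\varepsilon_0/8$. This gives a table $\tau$, and only finitely many tables arise.

Call $c_\alpha$ a solution if $\|\tau(c_\alpha)-c_\alpha\|_\infty\le3\varepsilon_0/4$. A solution is an $\varepsilon_0$-fixed point of $\mathsf B$. Under some distribution on tables, $(q+1)2^{c_0q/2}$ lookups find a solution with probability at most $0.01$. Otherwise the finite minimax theorem, followed by 200 repetitions, would contradict the cited theorem.

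Draw $\tau$ from that distribution and set

$$F(t)=\frac8{\varepsilon_0}\big(\bar\tau(t)-t\big),\qquad\bar\tau(t)=\sum_\alpha\omega_\alpha(t)^2\tau(c_\alpha)\in[0,1]^q.$$

Property 1 is immediate. Evaluating $F$ and $DF$ takes at most $q+1$ lookups.

Suppose $\|F(t)\|_\infty<2$. Then the projection of $t$ onto the cube is within $\varepsilon_0/4$ of $\bar\tau(t)$ in $\ell_\infty$. If $\omega_\alpha(t)\ne0$, this projection is within $h$ of $c_\alpha$, and $\|\tau(c_\alpha)-\bar\tau(t)\|_\infty\le\lambda_0h+\varepsilon_0/4$. So $c_\alpha$ is a solution, which proves property 2. ∎

### B.2 Isolated workers cannot agree

Consider $n$ adaptive observations with noise $N(0,s^2\mathrm{Id})$. Suppose that, given the past, each mean is $\ell$-Lipschitz in a parameter $\theta$. Iterated Gaussian integration bounds the second moment of the likelihood ratio by $\exp(\beta\|\theta-\theta'\|^2)$, where $\beta=n\ell^2/s^2$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies

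$$\mathbb P_\theta(\mathcal A)^2\le\mathbb P_{\theta'}(\mathcal A)\exp(\beta\|\theta-\theta'\|^2).\tag{7}$$

**Lemma 6.** *Let $\theta\sim\nu=N(0,200^2\,\mathrm{Id}_m/m)$. Let $\zeta,\zeta'\in\mathbb R^m$ be conditionally independent given $\theta$, and suppose the laws of $\zeta$ satisfy Eq. (7). Put $\lambda=\min\{1,m/(180\beta)\}$ and $\Gamma=m\lambda/10$. Then*

$$\mathbb P\big(\|\theta\|\le400,\ \|\zeta-\theta\|\le5,\ \|\zeta-\zeta'\|_\infty\le m^{-2}\big)\le4e^{-\Gamma}.$$

*Proof.* A randomly shifted grid of side $m^{-1/2}$ puts two such points in the same cell with probability at least $1-m^{-1/2}\ge1/2$. The center $c$ of that cell is within 6 of $\theta$. It therefore suffices to fix a grid and bound by $2e^{-\Gamma}$ the probability that $\|\theta\|\le400$ and both points lie in one cell with $\|c-\theta\|\le6$.

Let $p_c(\theta)$ be the probability that $\zeta$ lies in cell $c$, and define

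$$A_c=\{\theta:\|\theta\|\le400,\ \|\theta-c\|\le6,\ p_c(\theta)\ge e^{-\Gamma}\}.$$

Outside $\bigcup_cA_c$, conditional independence bounds the probability in question by $e^{-\Gamma}$.

Dilate $A_c$ by the map $\theta\mapsto\theta'=\theta+\lambda(\theta-c)$. Since $36\beta\lambda^2\le2\Gamma$, Eq. (7) gives $p_c(\theta')\ge e^{-4\Gamma}$. The Jacobian is $(1+\lambda)^m\ge e^{0.69m\lambda}$. Also $\|\theta'\|^2-\|\theta\|^2\le4836\lambda$, so the density of $\nu$ falls by a factor of at most $e^{0.07m\lambda}$. Hence

$$\int p_c\,d\nu\ge e^{-4\Gamma}e^{6\Gamma}\nu(A_c).$$

Summing over $c$ gives $\sum_c\nu(A_c)\le e^{-2\Gamma}$. ∎

### B.3 Storing a point at many scales

**Lemma 7.** *There are an absolute constant $R\ge1$ and a smooth map $E:\mathbb R^m\to\mathbb R^{2M}$, with $M\le Cm$, such that $\|E(z)\|=R$, $\|DE(z)u\|\ge0.9\|u\|$, and*

$$\|DE(z)-DE(z')\|\le0.01\quad\text{whenever }\|z-z'\|\le20.$$

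*Proof.* Let $G$ be a standard Gaussian $M\times m$ matrix. Choose a small constant $c>0$, and then a large constant $M/m$. By the Gaussian singular value bounds and a union bound over sets of rows, the following both hold with positive probability:

- all singular values of $G/\sqrt M$ lie in $[0.9,1.1]$;
- every submatrix with at most $cM$ rows has norm at most $\sqrt M/400$.

Fix such a $G$, and put $E(z)=RM^{-1/2}\exp(\mathrm iGz/R)\in\mathbb C^M$, coordinatewise. Then $\|DE(z)u\|=\|Gu\|/\sqrt M$.

If $\|z-z'\|\le20$, the phases differ by more than $1/400$ in at most $(8800/R)^2M$ coordinates. For large $R$ this is at most $cM$. Splitting the coordinates accordingly gives $\|DE(z)-DE(z')\|\le(2+1.1)/400$. ∎

Put $E_0(z)=z$ and $E_j(z)=E(2^jz)$ for $1\le j\le q$. A *register* is a tuple $w=(w_0,\dots,w_q)$ of the corresponding dimensions. Define

$$e_j(w,z)=\|w_j-E_j(z)\|,\qquad e(w)=\min_z\max_je_j(w,z).$$

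The function $e$ is 1-Lipschitz. When $2^j\|z-z'\|\le20$, Lemma 7 gives

$$\|E_j(z')-E_j(z)-DE_j(z)(z'-z)\|\le0.2,\qquad\|E_j(z')-E_j(z)\|\ge0.8\cdot2^j\|z-z'\|.\tag{8}$$

Induction on $j$, using the second inequality, shows that

$$e_i(w,z),\,e_i(w,z')\le4\ \text{ for all }i\le j\quad\Longrightarrow\quad2^j\|z-z'\|\le10.\tag{9}$$

**Lemma 8.** *There is a tame function $V$ with the following property. Suppose $e(\bar w)>3$ and $\|\bar w_j\|\le R+1$ for all $j\ge1$. Then there is $\bar z$ such that the direction $u=(E_j(\bar z)-\bar w_j)_j$ satisfies $\|u_0\|\le3$ and $\langle\nabla V(\bar w),u\rangle\le-0.7$.*

*Proof.* Let $Q=2R+3$. For $1\le j\le q$, define

$$V_j(w)=\min\Big\{Q,\ \min_z\Big[Q\sum_{i<j}(e_i(w,z)-1)_++(e_j(w,z)-1)_+\Big]\Big\}.$$

Their sum $V^\circ$ is bounded by $q^C$ and is $q^C$-Lipschitz. Let $V$ be its regularization from Lemma 3.

Let $j_*$ be the largest index for which some $\bar z$ has $e_i(\bar w,\bar z)\le3$ for all $i\le j_*$. It exists, and $0\le j_*<q$. Use this $\bar z$. We bound the upper directional derivative of each $V_j$ along $u$, at any $w\in B(\bar w,0.1)$.

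If $V_j(w)=Q$, that derivative is nonpositive. Otherwise let $z$ attain the inner minimum. Then $e_i(\bar w,z)\le2.1$ for $i<j$. So $j-1\le j_*$, and Eq. (9) gives $2^j\|z-\bar z\|\le20$.

Move $w$ with velocity $u$ and $z$ with velocity $\bar z-z$. For $i\le j$, the residual $w_i-E_i(z)$ has velocity

$$-(w_i-E_i(z))+(w_i-\bar w_i)+\big[E_i(\bar z)-E_i(z)-DE_i(z)(\bar z-z)\big].$$

By Eq. (8), the last two terms have total norm at most $0.3$. Every residual of norm at least 1 therefore shrinks at rate at least $0.7$. Thus $V_j$ does not increase, and it decreases at rate at least $0.7$ if $0<V_j(w)<Q$.

Such an index $j$ exists. We have $V_q(w)>0$, because $e(\bar w)>3$. For the first $j$ with $V_j(w)>0$, some $z$ has $e_i(w,z)\le1$ for all $i<j$. This $z$ gives $V_j(w)\le2R+0.1<Q$.

Consequently $V^\circ(w+tu)\le V^\circ(w)-0.7t$ on $B(\bar w,1/20)$ for small $t>0$. Local monotonicity transfers this inequality to $V$ at $\bar w$. ∎

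We need two more functions of a register.

**Cutoff.** Apply Lemma 3 to a piecewise linear function of $e$ that equals 1 for $e\le3.1$ and 0 for $e\ge3.4$. This gives a tame $\phi$ with values in $[0,1]$, equal to 1 for $e\le3$ and to 0 for $e\ge3.5$.

**Decoder.** Where $e(w)<4$, let $\hat z(w)$ be the first point in an enumeration of $\mathbb Q^m$ with all residuals below 4. On $\{e<3.75\}$, let $Z$ be the convolution of $\hat z$ with a smooth product density supported in the ball of radius $1/4$.

By Eq. (9), $\hat z$ stays within $10\cdot2^{-q}$ of a constant on each such ball. Differentiating the density shows that

$$\|Z(w)-w_0\|\le5,\qquad\|DZ\|,\ \|D^2Z\|\le2^{-q}d^C.\tag{10}$$

### B.4 One lock

Fix integers $1\le n\le4N$ and $P\ge1$, and a number $\varsigma>0$. From now on, $w=(w^1,\dots,w^q)$ consists of $q$ registers, of total dimension $d_0\le d/2$. The dual variable contains $q^2$ blocks $y^{ll'}\in\mathbb R^{m'}$.

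A lock has three independent random ingredients:

- a vector $\theta\sim\nu$, conditioned on $\|\theta\|\le400$, which is an event of probability at least $3/4$;
- a map $F$ from Lemma 5;
- independent uniform vectors $s_\alpha^{ll'}\in\{\pm1/\sqrt{m'}\}^{m'}$, where $\alpha$ indexes the functions of Lemma 4 on $\mathbb R^m$ with $h=1/(2nm^2)$.

Let $\pi$ be a smooth radial map on $\mathbb R^{m'}$ that is the identity on $B(0,2)$, has norm at most 3, and has first two derivatives bounded by $C$. Let $\psi$ and $\chi$ be smooth functions into $[0,1]$, with

$$\psi=1\text{ on }(-\infty,1],\quad\psi=0\text{ on }[2,\infty),\qquad\chi=0\text{ on }(-\infty,-1],\quad\chi=1\text{ on }[1,\infty).$$

The parameters $A$, $W$ and $1/\gamma$ will be chosen in that order, each at most $q^C$, with $W\ge100$. Define

$$r_l=\sqrt{1+\|w_0^l/W-\theta\|^2},\qquad F_l=F_l(r_1-3,\dots,r_q-3),\qquad\zeta_l=Z(w^l)/W,$$

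$$s^{ll'}=\pi\Big(\sum_\alpha\omega_\alpha(\zeta_l)s_\alpha^{ll'}\Big),\qquad M^{ll'}=\gamma\,\phi(w^l)\langle\pi(y^{ll'}),s^{ll'}\rangle.$$

We call $\zeta_l$ the *label* of register $l$ and $s^{ll'}$ its *secrets*. Products containing $\phi(w^l)$ are extended by zero where the label is undefined.

By Eq. (10), the first two derivatives of $s^{ll'}$ with respect to $w$ are at most $2^{-q}(dn)^C$. The exponent $C$ here does not depend on $C_0$, so for large $C_0$ this bound is at most $1/d'$.

The lock's objective and its *gate* are

$$H=A\sum_lr_l+\sum_l\chi(F_l)V(w^l)+\frac A2\sum_l\sum_{j\ge1}(\|w_j^l\|-R)_+^2+\sum_{l,l'}M^{ll'}-\frac12\|y\|^2,\tag{11}$$

$$g=\prod_l\psi(|F_l|)+\sum_l\psi(r_l-3)\,\phi(w^l)\prod_{l'}\psi\big(4\|y^{ll'}/\gamma-s^{ll'}\|\big).\tag{12}$$

The first term of the gate accounts for stationary points at which no register is correctly encoded. Lemma 5 makes those points hard to find.

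Let $H^0$ be Eq. (11) with $\theta=0$ and with the terms containing $V$ or $M^{ll'}$ removed. It is deterministic and has a $q^C$-Lipschitz gradient. Both $H^1=H-H^0$ and $g$ are tame. Since $g\ge0$, its gradient vanishes wherever $g=0$.

**Lemma 9.** *The parameters can be chosen so that $\nabla_yH^1$ is $\frac14$-Lipschitz in $y$, and $\|\nabla H\|\le\gamma/4$ implies $g\ge1$.*

*Proof.* Choose $A\ge8+\operatorname{Lip}V$ so large that the partial derivative of the first two sums of Eq. (11) with respect to each $r_l$ lies in $[A/2,2A]$. Choose $W$ so that

$$6A+2(2R+3)\sqrt{q+1}\le W/2.$$

Finally choose $\gamma\le1/W$ so that $\sum M^{ll'}$ has $w$-gradient at most $1/W$, $y$-gradient at most 1, and the required Lipschitz constant.

Suppose $\|\nabla H\|\le\gamma/4$. Let $U$ be the sum of the first three terms of Eq. (11). Then $\|\nabla U\|\le2/W$.

If $F_l\le-1$, then $r_l\ge3$ and $\chi(F_l)=0$. This gives $\|\nabla_{w_0^l}U\|\ge\frac A2\cdot\frac{\sqrt8}{3W}>\frac2W$, a contradiction. If $\|F\|_\infty\le1$, then $g\ge1$. We may therefore assume $F_l\ge1$ for some $l$. Then $r_l\le4$ and $\chi(F_l)=1$.

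For $j\ge1$, the penalty in Eq. (11) forces $\|w_j^l\|\le R+1$. Suppose $e(w^l)>3$, and take the direction $u$ from Lemma 8. Along $u$, the function $V$ has derivative at most $-0.7$, the penalty does not increase, and the dependence through $r_l$ contributes at most $6A/W$. Since $\|u\|\le(2R+3)\sqrt{q+1}$, this contradicts $\|\nabla U\|\le2/W$. Hence $\phi(w^l)=1$.

The dual gradient now gives

$$\|y^{ll'}-\gamma D\pi(y^{ll'})^\top s^{ll'}\|\le\gamma/4.$$

Thus $\|y^{ll'}\|<2$, where $D\pi$ is the identity. So $\|y^{ll'}/\gamma-s^{ll'}\|\le1/4$ for every $l'$, and the $l$-th summand of Eq. (12) equals 1. ∎

**The lock oracle.** It returns $(H^1,\nabla_wH^1)$ and $\nabla_yH^1$, with two modifications.

1. It adds Gaussian noise of covariance $\varsigma^2\mathrm{Id}/(d_0+1)$ to $(H^1,\nabla_wH^1)$.
2. At every call it draws independent Bernoulli variables $\xi^{ll'}$ of mean $p=1/(4(P+1)n)$. Put $\delta=3\sqrt{2q/m'}$. If $|\langle\pi(y^{ll'}),s^{ll'}\rangle|\le\delta$, it multiplies the value and gradient of $M^{ll'}$ by $\xi^{ll'}/p$.

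This oracle is unbiased. Whenever the multiplier is used, the value and $w$-gradient of $M^{ll'}$ are at most $q^C\delta$. Hence the variances of the two parts are at most

$$\varsigma^2+q^CPn/d'\qquad\text{and}\qquad q^CPn.\tag{13}$$

**Lemma 10.** *Suppose $d\min\{1,\varsigma^2/n\}$ exceeds a sufficiently large fixed power of $q$. There is an integer $b\ge d\min\{1,\varsigma^2/n\}/q^C$ such that, for any protocol using the lock oracle, the following event has probability at most $1/10$.*

*A query with $g>0$ is made within $n$ rounds, and by that time either the server has received at most $b$ bits, or at most $P$ workers have received more than $b$ bits.*

*Proof.* Fix the protocol's random string. We exclude four events, each of probability at most $0.01$.

*Step 1: the first term of the gate.* Condition on everything except $F$. The protocol evaluates $F$ and $DF$ at no more than $Kn\le2^{c_0q/2}$ points. By Lemma 5, we may assume that the first term of Eq. (12) vanishes at every query.

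*Step 2: agreement with little communication.* Describe each received bit by its value, sender, round, and whether it ends a message. This shows that there are at most $(4Kn+1)^b$ inboxes with at most $b$ bits.

Let $\mathcal I_k$ consist of these inboxes for worker $k$, together with all inboxes that the server can produce for it after receiving at most $b$ bits. Then

$$|\mathcal I_k|\le(n+1)(4Kn+1)^b.$$

Call a query *light* if its worker's current inbox is in $\mathcal I_k$, and *heavy* otherwise. On the event in the lemma, at most $Pn$ heavy queries have been made.

Condition on $F$, the vectors $s_\alpha^{ll'}$ and all Bernoulli variables. Run a worker in isolation with a fixed inbox from $\mathcal I_k$. Its dual answers are fixed functions of its queries. Its other answers are Gaussian, with means that are $q^C$-Lipschitz in $\theta$ on all of $\mathbb R^m$. So Eq. (7) holds with $\beta=q^Cnd/\varsigma^2$.

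Isolated runs of different workers are independent given $\theta$, and every light query occurs in one of these runs. Take $\Gamma$ from Lemma 6 and $b=\lfloor\Gamma/q\rfloor$, which has the required size. Assign an arbitrary value to undefined labels. A union bound over workers, rounds, inboxes and registers costs at most

$$\tfrac43K^2n^2q(n+1)^2(4Kn+1)^{2b}\cdot4e^{-\Gamma}\le0.01.$$

We may thus assume that no two light queries of different workers have labels $\zeta_l,\zeta_l'$ with

$$\|\zeta_l-\theta\|\le5,\qquad\|\zeta_l-\zeta_l'\|_\infty\le m^{-2}.\tag{14}$$

*Step 3: secrets cannot be guessed.* Fix $(l,l')$ and consider queries with $\phi(w^l)>0$. Call such a query a *source* if its variable $\xi^{ll'}$ equals 1. Recursively, call it *informed* if its label is within $\ell_\infty$ distance $h$ of the label of a source or informed query from an earlier round.

Consider a modified run in which, for all $(l,l')$, the contribution of $M^{ll'}$ is set to zero at every query that is neither a source nor informed. The history of this run depends only on those $s_\alpha^{ll'}$ whose supports contain labels of earlier sources or informed queries. So at an uninformed query, all the relevant vectors are still independent and uniform given the history.

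At such a query, $\sum_\alpha\omega_\alpha(\zeta_l)s_\alpha^{ll'}$ has independent centered coordinates. Each has variance $1/m'$ and sub-Gaussian variance proxy $1/m'$. By the Hoeffding and Bernstein inequalities, except with probability $4e^{-q}$, its norm lies in $[0.9,1.1]$ and its component along $y^{ll'}$ has size at most $\delta/3\le0.1$.

In that case the true oracle does use the multiplier $\xi^{ll'}/p$, and $\|y^{ll'}/\gamma-s^{ll'}\|>1/2$. The union bound costs $4Knq^2e^{-q}\le0.01$. Off this event, the two runs coincide, and the $l$-th summand of the gate is positive only at a query informed about all $q$ secrets of register $l$.

Trace such a query back through earlier rounds. For every $l'$ we obtain a source whose label is within $nh=m^{-2}/2$ of the query's label in $\ell_\infty$. Positivity of the summand also gives $r_l<5$. By Eq. (10), the distance from each source label to $\theta$ is at most

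$$\sqrt{24}+5/W+m^{-3/2}/2\le5.$$

Any two of these sources therefore satisfy Eq. (14). By Step 2, all the light ones belong to a single worker.

*Step 4: too few samples.* Fix a worker $k$ and a register $l$. List the first $(P+1)n$ queries that are heavy or belong to worker $k$. Membership in this list is decided before the query's Bernoulli variables are drawn. Those variables are therefore independent along the list, which we pad if necessary.

The probability that the list contains a source for every $l'$ is at most $((P+1)np)^q=4^{-q}$. Summing over $k$ and $l$ gives $Kq4^{-q}\le0.01$. By Steps 1–3, the event in the lemma requires such a list. ∎

### B.5 A chain of locks

Take $I$ independent locks $(H_i,g_i)$ on the same variables $(w,y)$. Add primal variables $v_1,\dots,v_I\in\mathbb R^q$ and independent uniform unit vectors $u_i\in\mathbb R^q$. Put $t_i=\|v_i-u_i\|$.

Fix smooth bounded functions $\vartheta,h_1,h_2$, constant near zero and for large arguments, such that:

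- $\vartheta$ equals $\pi/2$ (a right angle) on $[0,\frac14]$ and 0 on $[\frac38,\infty)$;
- $h_1$ is nondecreasing, $h_1'\ge1$ on $[\frac14,\frac38]$, and $h_1=0$ on $[\frac12,\infty)$;
- $h_2$ is nondecreasing, and $h_2'\ge1$ on $[\frac14,3]$.

With $a_i=\cos^2\vartheta(t_i)\prod_{j<i}\sin^2\vartheta(t_j)$, define

$$f_0=H^0+\sum_ia_i\big[H_i^1+\gamma'g_ih_2(t_i)\big]+\sum_i\Big[A'h_1(t_i)+\tfrac12(\|v_i\|-1)_+^2\Big].\tag{15}$$

Its oracle differentiates this formula and substitutes independent lock estimates for each $H_i^1$ and $\nabla H_i^1$.

**Lemma 11.** *For suitable $A',1/\gamma'\le q^C$, the following hold, with constants independent of $I$.*

1. *$\nabla f_0$ is $q^C$-Lipschitz, and the curvature of $f_0$ in $y$ lies in $[-\frac32,-\frac12]$.*
2. *The initial primal gap is at most $q^CI$, and every dual maximizer has norm at most $q^C$.*
3. *The oracle is unbiased, with variances at most $C$ times those in Eq. (13).*
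4. *If $t_I>1/2$, then $\|\nabla f_0\|>\gamma'/2$.*

*Proof.* Regard $\Psi=\bigotimes_j(\cos\vartheta_j,\sin\vartheta_j)$ as a function of the angles. It is a unit vector, and orthogonality of its partial derivatives gives

$$\|D\Psi[z]\|=\|z\|,\qquad\|D^2\Psi[z,z]\|\le\sqrt3\|z\|^2.$$

The weights $a_i$ are sums of squared entries of $\Psi$ over disjoint index sets. Along a unit-speed line in $v$, the vector of angles has first two derivatives of norm at most $C$. Hence

$$\sum_ia_i\le1,\qquad\sum_i|a_i'|\le C,\qquad\sum_i|a_i''|\le C.$$

The middle sum of Eq. (15) is therefore tame. Claims 1 and 2 follow, using Lemma 9 and a small $\gamma'$.

The bound on $\sum|a_i'|$ gives $\|\sum_i\pm\nabla a_i\|\le C$ for all signs. Averaging over signs gives $\sum_i\|\nabla a_i\|^2\le C$, which proves claim 3.

For claim 4, suppose $t_I>1/2$ and $\|\nabla f_0\|\le\gamma'/2$. Consider derivatives in the directions $(v_j-u_j)/t_j$. The derivative of the penalty $\frac12(\|v_j\|-1)_+^2$ is nonnegative, and it is at least $1/3$ when $t_j\ge3$.

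Choose $A'$ to exceed the gradient bound of the middle sum by 1. Then no $t_j$ lies in $[\frac14,\frac38]$. Let $i$ be the first index with $t_i>3/8$. Locally, $a_i=1$ and all other weights vanish. For small enough $\gamma'$,

$$\|\nabla H_i\|\le\gamma'/2+\gamma'q^C\le\gamma/4.$$

Lemma 9 gives $g_i\ge1$. The derivative of $f_0$ in the direction $(v_i-u_i)/t_i$ is then at least $\min\{\gamma',1/3\}$, a contradiction. ∎

### B.6 Completing the proof

**Scaling.** Let $\ell_0=q^C$ bound the smoothness of $f_0$. Put $f(x,y)=c_ff_0(x/r_x,y/r_y)$, where

$$\frac{c_f}{r_x^2}=\frac L{100\ell_0^2},\qquad\frac{c_f}{r_y^2}=2\mu,\qquad\frac{c_f}{r_x}=\frac{2\epsilon}{\gamma'}.$$

Then $c_f\le q^C\epsilon^2/L$. The function $f$ is $\mu$-strongly concave. Since $\kappa\ge4$, its smoothness is at most

$$L/100+\sqrt{2\mu L}/10+3\mu\le L.$$

If $\|\nabla\Phi(x)\|\le\epsilon$, then $\|\nabla f_0\|\le\gamma'/2$ at the point corresponding to $(x,y^*(x))$. So a successful output has $t_I\le1/2$.

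Let $\ell$ be a sufficiently large fixed power of $q$, and set

$$I=\lfloor T/\ell\rfloor,\qquad n=\lceil4N/I\rceil,\qquad P=\lfloor S/\ell^3\rfloor,\qquad\varsigma^2=\frac{\sigma_x^2}{\ell\epsilon^2}.$$

Assumption 3 follows from Lemma 11. The primal variables fit in dimension $d$, and $f$ ignores any remaining primal coordinates.

We may assume $N\ge I$. Indeed, the stage argument below also applies to the exact gradient oracle, and it shows that success within fewer than $I$ rounds has probability at most $0.01$. Thus

$$n\le\frac{10\ell\kappa\sigma_y^2}{S\epsilon^2}.$$

By Eq. (13) and $d'\ge S_*$, the scaled variances are at most

$$q^C\epsilon^2\Big(\varsigma^2+\frac{Pn}{d'}\Big)\le\sigma_x^2,\qquad q^C\frac{\epsilon^2}{\kappa}Pn\le\sigma_y^2.$$

So Assumption 2 holds. Also $\varsigma^2/n\ge S/(10\ell^2S_*)$. Since $d\ge\Lambda(T+S_*)$, Lemma 10 applies with $b\ge\rho d/q^C$.

**Stages.** Define an ideal run of the protocol. During stage $i$, the oracle uses Eq. (15) with $\vartheta(t_j)$ and $h_1(t_j)$ replaced by zero for all $j\ge i$. The stage ends after the first round in which some query has $g_i>0$. After stage $I$, the true oracle is used.

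In this run, the queries made during stages $1,\dots,j$ do not depend on $u_j$. Neither does an output made before stage $j$ ends. A fixed point lies within $1/2$ of $u_j$ with probability at most $e^{-3q/8}$. Hence, except with probability

$$I(KN+1)e^{-3q/8}\le0.01,$$

all these points have $t_j>1/2$, for every $j$. On this event the ideal run equals the true run, and success requires completing all $I$ stages.

**Counting.** Call a completed stage *cheap* if it lasts at most $n$ rounds and, during it, either the server receives at most $b$ bits or at most $P$ workers receive more than $b$ bits.

Condition on the history before stage $i$, the earlier locks, and $u_1,\dots,u_{i-1}$. Lock $i$ is still fresh. Until its gate opens, each worker can simulate an ideal oracle call with one call to the oracle of lock $i$. By Lemma 10, stage $i$ is cheap with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ there are at most $I/2$ cheap stages.

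The protocol succeeds with probability at least $1/2$. So with positive probability the two runs coincide, all $I$ stages are completed, and at most $I/2$ are cheap. At most $N/n\le I/4$ stages last longer than $n$ rounds.

At least $I/4$ stages remain. In each of them, the server receives more than $b$ bits, and more than $P$ workers each receive more than $b$ bits. Therefore

$$K>P,\qquad B_\uparrow\ge\frac{Ib}4,\qquad B_\downarrow\ge\frac{IPb}4.$$

Substituting $I$, $P$ and $b$, and taking the constant in $\Lambda$ large enough, proves Theorem 2. ∎
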